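# Efficient Recursive Tracking of Conditional Spatial Medians and Quantiles: The Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the exact asymptotic minimax risk of tracking a conditional spatial median or a conditional quantile from arbitrarily dependent observations. The target may react to the past, and only the mean squares of its increments are restricted. For every such restriction, the risk is given by a scalar recursion that extends the classical information bound to moving parameters. The lower bound holds in every regular statistical model and for procedures with unlimited memory. A safeguarded Robbins–Monro algorithm attains it, constant included. A self-tuning version attains the same constant, on average over time, without knowing the speed of the drift or the density of the noise.

**Keywords:** Adaptive tracking; Asymptotic efficiency; Conditional spatial median; Information bound; Predictable drift; Recursive algorithm.

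**Subject Classifications:** 62L12; 62L20; 62C20; 62G20.

## 1. INTRODUCTION

In many applications the center of a distribution changes while the data are being collected, and it is followed by a recursion of the type introduced by Robbins and Monro (1951). For a fixed parameter such recursions have a complete justification. The mean squared error cannot be asymptotically smaller than $V/k$, where $V$ is the trace of the inverse Fisher information (Hájek, 1972), and a recursion attains this bound (Fabian, 1978). It is natural to ask what replaces $V/k$ when the parameter moves, and whether anything is then lost by keeping only the current estimate.

Belitser and Serra (2014) formulated the tracking problem in a very general way. The target $\theta_k$ is the spatial median, or a quantile, of the conditional law of $X_k$ given the past. The dependence between observations is arbitrary, so the target is a predictable process that can react to earlier noise. They bounded the risk of a recursive algorithm for static, stabilizing and Lipschitz targets. Their rates contain logarithmic factors, which in the static case they attributed to recursiveness. They gave no lower bounds.

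Rates of convergence under drift have been studied since Dupač (1965); see Khasminskii and Liptser (2003), Besbes et al. (2015) and, for recent adaptive results, Khodadadian (2026). Closest to our setting, Cutler et al. (2023) allowed random increments of root mean square $\rho$ and obtained upper bounds of order $\rho^{2/3}$. Sharp constants are known in other problems. These include off-line estimation of a deterministic signal (Pinsker, 1980; Korostelev, 1993), and drift generated by a known stochastic model, where the Kalman filter is the benchmark (Benveniste et al., 1990). We know of no efficiency theory for predictable targets.

In this article we give such a theory. Suppose that $\mathbb E\|\theta_{k+1}-\theta_k\|^2\le\rho_k^2$ for an arbitrary sequence $\rho_k$, and define

$$
r_0=0,\qquad \sqrt{r_{k+1}}=\sqrt{\frac{r_kV}{r_k+V}}+\rho_k,\qquad k\ge0. \tag{1.1}
$$

We prove that the minimax mean squared error at time $k$ is $(1+o(1))r_k$ as $r_k\to0$, uniformly in $k$ and in the sequence $(\rho_i)$. It is attained by a Robbins–Monro algorithm with steps proportional to $r_k$. Without drift, $r_k\sim V/k$. With a small constant drift $\rho$, the risk settles at

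$$
(1+o(1))\,(2\rho V)^{2/3}.
$$

Thus recursiveness costs nothing asymptotically. For the time-averaged risk, ignorance of $\rho$ and $V$ costs nothing either.

The least favorable target explains the result. It runs an efficient recursion on the data and moves away from the output. This dilates the posterior distribution, so $\rho_k$ is added to its standard deviation, whereas an independent increment would add only $\rho_k^2$ to its variance. The accuracy of the recursion keeps the target within its drift bound, and an information inequality shows that no other procedure follows it better.

In Gaussian noise, dilation about the receiver's estimate is the feedback code of Schalkwijk and Kailath (1966); see also Elia (2004) and Kim (2006). Adding radii rather than variances is familiar from set-membership filtering (Schweppe, 1968). We combine these ideas with the proof of the van Trees inequality (Gill and Levit, 1995).

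Section 2 describes the models and algorithms, and Section 3 states the results. Section 4 evaluates the risk for static, stabilizing and Lipschitz targets. Proofs are given in Appendix A, and two elementary lemmas in Appendix B.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Let $\Theta\subset\mathbb R^d$ be compact and convex, with a fixed interior point $\theta_0$. Projection onto a closed convex set $U$ is denoted by $\Pi_U$. Constants $C$ may change from line to line. They never depend on time or on the drift.

A *model* $\mathscr M$ is a set of pairs $(\theta,P)$, where $\theta\in\Theta$ and $P$ is the law of one observation. Let $\mathscr F_k=\sigma(X_0,\dots,X_k)$. Here $X_0$ is a preliminary observation, uniform on $[0,1)$, which allows $\theta_1$ to be random. A process is *admissible* for the *drift profile* $\boldsymbol\rho=(\rho_0,\rho_1,\dots)$ if each $\theta_k$, $k\ge1$, is $\mathscr F_{k-1}$-measurable,

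$$
\big(\theta_k,\ \mathbb P(X_k\in\cdot\mid\mathscr F_{k-1})\big)\in\mathscr M\quad\text{almost surely},
$$

and

$$
\mathbb E\|\theta_{k+1}-\theta_k\|^2\le\rho_k^2,\qquad k\ge0.
$$

The choice $\rho_0=\operatorname{diam}\Theta$ leaves $\theta_1$ unrestricted. The minimax risk is

$$
R_k(\boldsymbol\rho)=\inf_{\tilde\theta_k}\ \sup\ \mathbb E\|\tilde\theta_k-\theta_k\|^2,
$$

where the infimum is over all $\mathscr F_k$-measurable estimators and the supremum is over admissible processes.

Fix $b,B>0$. The following conditions on $(\theta,P)$ relax those of Belitser and Serra (2014). They require neither moments nor bounded support.

**(A)** The law $P$ on $\mathbb R^d$ is absolutely continuous and, for all unit vectors $w$ and all $s\ge0$,

$$
\frac{bs}{1+Bs}\le P\big(w^T(X-\theta)\ge-s\big)-\frac12\le Bs .
$$

**(Q)** Here $d=1$ and $\alpha\in(0,1)$ is fixed. For all $s\ge0$, both $P(X\le\theta+s)-\alpha$ and $\alpha-P(X\le\theta-s)$ lie between $bs/(1+Bs)$ and $Bs$.

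Under (A), the law is half-space symmetric and $\theta$ is its spatial median, the point of maximal half-space depth. The number $b$ plays the role of a lower bound for the marginal densities at $\theta$.

We consider three models.

- The *quantile model* consists of all pairs satisfying (Q).
- The *spatial median model* consists of all pairs satisfying (A).
- In the *random direction model*, (A) holds but the observation is $(D,D^TX)$. The vector $D$ is independent of $X$ and uniform on a fixed orthonormal basis. The directions are part of the data, so the target may react to them.

The proofs use only the following two properties of a model.

**(S)** There are a *shift function* $S(x,t)$, with $\|S\|\le1$, and constants $\lambda,\sigma,K>0$ such that, for all $(\theta,P)\in\mathscr M$ and $t\in\Theta$, with $e=\theta-t$,

$$
e^TE_PS(X,t)\ge\frac{\lambda\|e\|^2}{1+K\|e\|},\qquad
\|E_PS(X,t)\|\le K\|e\|,\qquad
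E_P\|S(X,t)\|^2\le\sigma^2+K\|e\|.
$$

**(R)** The model contains a *regular family* $(\theta,P_\theta)$, with densities $p_\theta$, for $\theta$ in a ball around $\theta_0$. This means that $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L_2$ and the Fisher information $\boldsymbol J(\theta)$ is nonsingular. In addition, $\theta\mapsto p_\theta(x)$ is Lipschitz for every $x$, and at each $\theta$ it is differentiable for almost every $x$.

We now define the algorithms. A mean square bound permits rare bursts of fast drift, during which a bounded shift is too weak. We therefore use a safeguard in the spirit of Trigg and Leach (1967).

Let $\ell$ be a large integer and divide time into blocks of length $L=\ell^4$. Put $m_k=\ell$ if the average of $S(X_i,\hat\theta_i)$ over the block preceding that of $k$ has norm greater than $2/\ell$. Otherwise, and throughout the first block, put $m_k=1$. The *corrected shift* is

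$$
Z_k=m_kS(X_k,\hat\theta_k). \tag{2.1}
$$

For a known profile, compute $r_k$ from (1.1) with $V=\sigma^2/\lambda^2$, start from $\hat\theta_1=\theta_0$, and set

$$
\hat\theta_{k+1}=\Pi_\Theta(\hat\theta_k+\gamma_kZ_k),\qquad
\gamma_k=\frac{\min\{r_k,\ell^{-20}\}}{\lambda V}. \tag{2.2}
$$

The self-tuning algorithm uses only $S$, $\Theta$ and a horizon $n$. Take $\ell=\lceil\log n\rceil$. Let $\mathscr G$ consist of the numbers $\ell^{-20}(1+1/\ell)^{-j}$, $j=0,1,\dots$, that are at least $n^{-2}$. For every $\nu=(a,\gamma)\in\mathscr G^2$, start from $t_1^\nu=\theta_0$ and $w_1^\nu=1$, and set

$$
\begin{aligned}
\hat\theta_k&=\sum_\nu w_k^\nu t_k^\nu\Big/\sum_\nu w_k^\nu,\\
t_{k+1}^\nu&=\Pi_\Theta\big((1-a)(t_k^\nu+\gamma Z_k)+a\hat\theta_k\big),\\
w_{k+1}^\nu&=\max\Big\{n^{-1},\ w_k^\nu\big(1+\ell^{-8}Z_k^T(t_k^\nu-\hat\theta_k)\big)\Big\}.
\end{aligned} \tag{2.3}
$$

This algorithm stores $O(\log^4n)$ vectors and evaluates one shift per observation. Its weights follow Cesa-Bianchi et al. (2007), with a floor serving the purpose of weight sharing in Herbster and Warmuth (1998). Auxiliary recursions that share one gradient and are pulled toward their aggregate appear in van Erven and Koolen (2016). The powers of $\ell$ are chosen for convenience in the proofs.

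## 3. MAIN RESULTS

We begin with three lemmas. The first shows that, in our three models, the variance factor of a simple shift coincides with an information bound. Let

$$
\mu_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}
$$

be the mean absolute value of one coordinate of a uniform unit vector.

**Lemma 3.1.** *Let $B$ be sufficiently large in terms of $b$, $d$ and $\alpha$. Then the three models satisfy (S) and (R), with $\sigma^2/\lambda^2=\operatorname{tr}\boldsymbol J(\theta_0)^{-1}=V$ as follows.*

| Model | Shift | $\lambda$ | $V$ |
|---|---|---|---|
| Quantile | $\alpha-I\{X\le t\}$ | $b$ | $\alpha(1-\alpha)/b^2$ |
| Spatial median | $(X-t)/\lVert X-t\rVert$ | $2b/(d\mu_d)$ | $d^2\mu_d^2/(4b^2)$ |
| Random direction | $D\,(I\{D^TX\ge D^Tt\}-1/2)$ | $b/d$ | $d^2/(4b^2)$ |

The first and third shifts are those of Belitser and Serra (2014). The second was used for a fixed geometric median by Cardot et al. (2013). Locally, every regular family has an almost efficient shift.

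**Lemma 3.2.** *Assume (R), and let $V=\operatorname{tr}\boldsymbol J(\theta_0)^{-1}$ and $\epsilon>0$. There are a closed ball $U\subset\Theta$ centered at $\theta_0$ and a bounded function $S_0$ such that, for $\theta,t\in U$,*

$$
\|E_\theta S_0(X,t)-(\theta-t)\|\le\epsilon\|\theta-t\|,\qquad
E_\theta\|S_0(X,t)\|^2\le(1+\epsilon)V.
$$

The next lemma says that the safeguard makes the local slope $\lambda$ effective at all distances, without an appreciable increase in variance. Write $e_k=\theta_k-\hat\theta_k$ and $M_k=\mathbb E\|e_k\|^2$.

**Lemma 3.3.** *Assume (S). Let $\hat\theta_k\in\Theta$ be any predictable sequence with $\|\hat\theta_{k+1}-\hat\theta_k\|\le\ell^{-6}$, and define $Z_k$ by (2.1). Then $\mathbb E\,e_k^TZ_k\ge0$ for all $k$. For sufficiently large $\ell$ and all $k>2L$,*

$$
\begin{aligned}
\mathbb E\,e_k^TZ_k&\ge(1-C\ell^{-1/2})\lambda M_k-C\pi_k,\\
\mathbb E\|Z_k\|^2&\le\sigma^2+\ell^{-1}+C\ell^4M_k+\ell^2\pi_k,
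\end{aligned}
$$

*where*

$$
\pi_k=2d\exp\{-\ell^2/(8d)\}+2\ell^8\sum_{i=k-2L}^{k-1}\rho_i^2 .
$$

Our first theorem is an information bound for moving parameters.

**Theorem 3.1.** *Assume (R), and define $r_k$ by (1.1) with $V=\operatorname{tr}\boldsymbol J(\theta_0)^{-1}$. For every $\epsilon>0$ there is $\eta>0$ such that, for all profiles and all $k$ with $r_k\le\eta$,*

$$
R_k(\boldsymbol\rho)\ge(1-\epsilon)r_k .
$$

The same recursion bounds the risk of algorithm (2.2).

**Theorem 3.2.** *Assume (S), and define $r_k$ by (1.1) with $V=\sigma^2/\lambda^2$. As $\ell\to\infty$, algorithm (2.2) satisfies*

$$
\mathbb E\|\hat\theta_k-\theta_k\|^2\le(1+o(1))r_k,
$$

*uniformly over all profiles, admissible processes and times $k$ such that $r_k\le\ell^{-70}$ and $\min_{1\le i\le k}r_i\ge\exp(-\ell)$.*

Together these give the main result.

**Theorem 3.3.** *In each model of Lemma 3.1,*

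$$
\lim_{\eta\downarrow0}\ \sup_{(\boldsymbol\rho,k):\ 0<r_k\le\eta}\left|\frac{R_k(\boldsymbol\rho)}{r_k}-1\right|=0,
$$

*and the minimax risk is asymptotically attained by an algorithm of the form (2.2). The same holds in every model that satisfies (R) and in which (S) can be met with $\sigma^2/\lambda^2$ arbitrarily close to $V=\operatorname{tr}\boldsymbol J(\theta_0)^{-1}$.*

**Remark 3.1.** Theorem 3.1 is locally sharp in every regular parametric family. Indeed, a multiple of the shift in Lemma 3.2 satisfies (S) on $U$, with $\sigma^2/\lambda^2=(1+\epsilon)V/(1-\epsilon)^2$. In this sense (1.1) extends the local asymptotic minimax bound for squared error to tracking.

The next theorem removes the need to know the profile and the constants in (S).

**Theorem 3.4.** *Assume (S) and put $V=\sigma^2/\lambda^2$. Let $\mathscr I\subset\{1,\dots,n\}$ consist of $T$ consecutive times at which $\mathbb E\|\theta_{k+1}-\theta_k\|^2\le\rho^2$, where*

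$$
0<\rho\le\ell^{-31},\qquad T\ge\ell^{10}\rho^{-2/3},\qquad \ell=\lceil\log n\rceil.
$$

*Let $\mathscr I'$ be $\mathscr I$ without its first $\lceil T/\ell\rceil$ elements. As $n\to\infty$, algorithm (2.3) satisfies*

$$
\frac1{|\mathscr I'|}\sum_{k\in\mathscr I'}\mathbb E\|\hat\theta_k-\theta_k\|^2\le(1+o(1))(2\rho V)^{2/3},
$$

*uniformly over all such intervals, values of $\rho$ and processes. The drift outside $\mathscr I$ is arbitrary.*

**Remark 3.2.** In the models of Lemma 3.1 this constant cannot be lowered, even if $\rho$ and $b$ are known. When $T\rho\to0$, the mixture of processes used to prove Theorem 3.1 gives the lower bound at all times in $\mathscr I'$ simultaneously. For quantiles, algorithm (2.3) is therefore efficient although it sees only the bits $I\{X_k\le\hat\theta_k\}$.

Finally, in high dimension little changes if the drift is bounded almost surely.

**Theorem 3.5.** *Consider the spatial median model of Lemma 3.1 with $d\ge2$. Let $\rho\to0$, $T\rho\to0$ and $T\rho^{2/3}/\log(1/\rho)\to\infty$. For any predictable estimators $\tilde\theta_k$,*

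$$
\sup\frac1T\sum_{k=1}^T\mathbb E\|\tilde\theta_k-\theta_k\|^2\ge(1-o(1))\Big(1-\frac1d\Big)^{2/3}(2\rho V)^{2/3},
$$

*where the supremum is over processes with $\|\theta_{k+1}-\theta_k\|\le\rho$ almost surely for all $k\ge0$.*

Theorem 3.2 gives the corresponding upper bound without the factor $(1-1/d)^{2/3}$.

## 4. VARIATIONAL SETUPS FOR THE DRIFT

By Theorem 3.3, finding the minimax risk amounts to solving (1.1). We do this for the three setups of Belitser and Serra (2014). Throughout, $\rho_0=\operatorname{diam}\Theta$, and $V$ is taken from Lemma 3.1.

### 4.1. Static Parameter

If $\rho_k=0$ for $k\ge1$, then $1/r_k=\rho_0^{-2}+(k-1)/V$. Hence

$$
R_k\sim V/k .
$$

The conditional laws may change arbitrarily within the model, provided that their center stays fixed. No logarithmic factor is needed.

### 4.2. Stabilizing Parameter

Let $\rho_k=ck^{-\beta}$ for $k\ge1$, with $c,\beta>0$. Then

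$$
R_k\sim
\begin{cases}
(2cV)^{2/3}k^{-2\beta/3},&\beta<3/2,\\
y_*^2/k,&\beta=3/2,\\
V/k,&\beta>3/2,
\end{cases} \tag{4.1}
$$

where $y_*$ is the positive root of $y^3-Vy=2cV$.

To verify this, put $\phi(u)=u(1+u^2/V)^{-1/2}$ and $v_k=yk^{-p}$, with $p=\min\{\beta/3,1/2\}$. We have

$$
\phi(v_k)+\rho_k-v_{k+1}=pyk^{-p-1}-\frac{y^3}{2V}k^{-3p}+ck^{-\beta}+o(k^{-3p}).
$$

This is eventually positive when $y^2$ is below the constant in (4.1), and eventually negative when $y^2$ is above it. A solution of (1.1) started from $v_j^2$, with $j$ large, stays above $v_k^2$ in the first case and below it in the second. By Lemma B.1(ii), the starting value changes $1/r_k$ by a bounded amount. This proves (4.1).

### 4.3. Lipschitz Varying Parameter

Suppose that a process is sampled with frequency $n$ and that $\mathbb E\|\theta_k-\theta_j\|^2\le\kappa^2(k-j)^2/n^2$. This is equivalent to taking $\rho_k=\rho=\kappa/n$ for $k\ge1$. By Lemma B.1(iii), uniformly in $k\ge n^{2/3}\log^2n$,

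$$
R_k\sim(2\kappa V)^{2/3}n^{-2/3}.
$$

For a quantile, the minimax risk and the efficient step size are

$$
R_k\sim\Big(\frac{2\rho\,\alpha(1-\alpha)}{b^2}\Big)^{2/3},\qquad
\gamma_k\sim\Big(\frac{4\rho^2}{b\,\alpha(1-\alpha)}\Big)^{1/3}.
$$

For the spatial median, observing only a random projection multiplies the minimax risk by $\mu_d^{-4/3}$, which behaves like $(\pi d/2)^{2/3}$ for large $d$.

**Remark 4.1.** Predictability of the target affects the answer. Consider Gaussian noise of variance $V$, to which Theorem 3.3 applies by clipping the residuals. For a deterministic target with increments at most $\rho$, exponential smoothing with weight $g$ has limiting risk at most $\rho^2/g^2+gV/(2-g)$. For $g=(4\rho^2/V)^{1/3}$ this is asymptotically three quarters of $(2\rho V)^{2/3}$.

**Remark 4.2.** Our exact results concern squared error and mean square bounds on successive increments. We do not determine the constants for other $L_p$-risks or for Hölder exponents below one. For almost sure bounds, Theorem 3.5 leaves the factor $(1-1/d)^{2/3}$ open.

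## APPENDIX A: PROOFS OF THE MAIN RESULTS

We use the notation

$$
g_i=r_i/V,\qquad r_i^+=r_i/(1+g_i),
$$

so that $1/r_i^+=1/r_i+1/V$ and $\sqrt{r_{i+1}}=\sqrt{r_i^+}+\rho_i$.

*Proof of Lemma 3.1.* For the quantile shift, the first two inequalities in (S) follow from (Q). The third follows from

$$
E_PS^2=\alpha(1-\alpha)+(2\alpha-1)E_PS.
$$

Under (A), put $e=\theta-t$. The number $P(w^T(X-t)\ge0)-1/2$ has the sign of $w^Te$. Its absolute value lies between $b|w^Te|/(1+B\|e\|)$ and $B\|e\|$. The average of $(w^Te)^2$, either over a basis or over the sphere, is $\|e\|^2/d$. Averaging over the basis gives (S) for the third shift, with $\sigma=1/2$. Averaging over the sphere and using

$$
x/\|x\|=\mu_d^{-1}E_w\big[w\operatorname{sign}(w^Tx)\big]
$$

gives (S) for the second shift, with $\sigma=1$.

For (R) we use location families. In the quantile model, take the noise density

$$
b\exp\Big\{-\frac{b\,x(\alpha-I\{x\le0\})}{\alpha(1-\alpha)}\Big\}.
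$$

Its $\alpha$-quantile is zero and its information is $b^2/(\alpha(1-\alpha))$.

In the spatial median model, take a noise density $p$ proportional to $\exp(-c_0\|x\|)$, with $c_0=2b/\mu_d$. The information matrix is $(c_0^2/d)\boldsymbol I$. Each marginal density at zero equals $\int_{x_1>0}(-\partial_1p)=c_0\mu_d/2=b$.

In the random direction model, take the noise $\sqrt{2Y}\,N/(2b)$, where $Y$ is standard exponential and $N$ is an independent standard normal vector. Every projection has density $b\exp(-2b|x|)$. The observed pair therefore has information matrix $(4b^2/d)\boldsymbol I$.

In all three cases the observation densities are Lipschitz in the location, and differentiable off a null set. Their square roots have square integrable gradients, so the families are regular.

It remains to check (A) or (Q). The marginal noise densities are positive, bounded, Lipschitz, and equal to $b$ at zero. Thus the probabilities in these conditions are at least $bs-Cs^2$ and at most $Cs$, and they are bounded away from zero for $s\ge b/(2C)$. The required inequalities follow for large $B$. ∎

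*Proof of Lemma 3.2.* Choose a bounded function $f$ close in $L_2(P_{\theta_0})$ to $\boldsymbol J(\theta_0)^{-1}\nabla\log p_{\theta_0}$. The map $\theta\mapsto E_\theta f$ is continuously differentiable, with derivative $E_\theta[f(\nabla\log p_\theta)^T]$.

For a close enough approximation, this derivative at $\theta_0$ is within $\epsilon/2$ of $\boldsymbol I$, and the covariance of $f$ has trace at most $(1+\epsilon/2)V$. By continuity, $S_0(x,t)=f(x)-E_tf$ has the required properties on a sufficiently small ball. ∎

*Proof of Lemma 3.3.* Put $s_i=\mathbb E[S(X_i,\hat\theta_i)\mid\mathscr F_{i-1}]$. Since $m_k$ and $e_k$ are predictable,

$$
\mathbb E\,e_k^TZ_k=\mathbb E\,m_ke_k^Ts_k,
$$

and the last integrand is nonnegative by (S).

Let $\bar S$ and $\bar s$ be the averages of $S(X_i,\hat\theta_i)$ and $s_i$ over the block preceding that of $k$. Consider the event

$$
A=\Big\{\|\bar S-\bar s\|\le\ell^{-1},\quad\sum_{i=k-2L}^{k-1}\|\theta_{i+1}-\theta_i\|\le\ell^{-2}\Big\}.
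$$

The Azuma–Hoeffding inequality in each coordinate and Markov's inequality give $\mathbb P(A^c)\le\pi_k$. On $A$, we have $\|e_i-e_k\|\le3\ell^{-2}$ throughout the preceding block.

Suppose that $A$ occurs and $m_k=1$. Then $\|\bar s\|\le3/\ell$, so the block average of $e_i^Ts_i$ is at most $e_k^T\bar s+3\ell^{-2}\le C/\ell$. By (S) and the boundedness of $\Theta$, some $e_i$ in the block has norm at most $C\ell^{-1/2}$. The same then holds for $e_k$, and hence

$$
m_ke_k^Ts_k\ge(1-C\ell^{-1/2})\lambda\|e_k\|^2 .
$$

If $m_k=\ell$, this inequality holds as soon as $\ell\ge1+K\operatorname{diam}\Theta$. Taking expectations proves the first bound.

If $A$ occurs and $m_k=\ell$, then $\ell^{-1}\le\|\bar s\|\le K(\|e_k\|+3\ell^{-2})$. Consequently,

$$
\mathbb P(m_k=\ell)\le C\ell^2M_k+\pi_k .
$$

The second bound follows from $\mathbb E\|Z_k\|^2\le\sigma^2+K\sqrt{M_k}+\ell^2\mathbb P(m_k=\ell)$ and $K\sqrt{M_k}\le\ell^{-1}+K^2\ell M_k$. ∎

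*Proof of Theorem 3.1.* Fix $\epsilon\le1/20$ and put $c=1+5\epsilon$. Let $\boldsymbol W=\boldsymbol J(\theta_0)^{-1}/V$, so that $\operatorname{tr}\boldsymbol W=1$. Take $U$ and $S_0$ from Lemma 3.2, and shrink $U$ until

$$
\operatorname{tr}(\boldsymbol W\boldsymbol J(\theta)\boldsymbol W)\le(1+\epsilon)/V,\qquad\theta\in U.
$$

Choose a smooth, compactly supported density $q$ such that

$$
\int\|v\|^2q(v)\,dv\le1+\epsilon,\qquad\int\frac{\|\boldsymbol W\nabla q(v)\|^2}{q(v)}\,dv\le1+\epsilon .
$$

Both integrals equal one for the $N(0,\boldsymbol W)$ density. A smooth truncation of its square root therefore provides such a $q$.

In Steps 1–3 we assume that $\rho_0>0$ and $\sum_{i<k}\rho_i\le\tau$. The constant $\tau>0$ is sufficiently small in terms of $\epsilon$ and the objects just chosen. In particular, $r_i\le\tau^2$ and $g_i\le\epsilon$ for $i\le k$.

*Step 1: the target.* Let $\xi/\rho_0$ have density $q$. Put $\theta_1=\theta_0+\xi\in U$ and $t_1=\theta_0$. Given $\xi$ and the past, draw $X_i$ from $P_{\theta_i}$ and set

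$$
\begin{aligned}
t_{i+1}&=\Pi_U\big(t_i+g_iS_0(X_i,t_i)\big),\\
\theta_{i+1}&=\Pi_U\big(\theta_i+\kappa_i(\theta_i-t_{i+1})\big),\qquad\kappa_i=\rho_i/\sqrt{r_i^+}.
\end{aligned} \tag{A.1}
$$

We claim that $\mathbb E\|\theta_i-t_i\|^2\le cr_i$. This holds for $i=1$. If it holds for $i$, then Lemmas 3.2 and B.2 give

$$
\mathbb E\|\theta_i-t_{i+1}\|^2\le\big(1-2(1-\epsilon)g_i\big)cr_i+(1+\epsilon)g_i^2V\le cr_i^+ .
$$

Since $\|\theta_{i+1}-t_{i+1}\|\le(1+\kappa_i)\|\theta_i-t_{i+1}\|$ and $(1+\kappa_i)^2r_i^+=r_{i+1}$, the claim holds for $i+1$. We also obtain

$$
\mathbb E\|\theta_{i+1}-\theta_i\|^2\le\kappa_i^2cr_i^+=c\rho_i^2 .
$$

Thus the target, held constant after time $k$, obeys the profile $\sqrt c\,\boldsymbol\rho$.

Let $A$ be the event that $\theta_1,\dots,\theta_k$ all lie in the interior of $U$. The expected length of the path from $\theta_0$ is at most $\sqrt c\,\tau$. Hence $\mathbb P(A^c)\le C\tau$, where $C$ may depend on $\epsilon$ but not on $\tau$.

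*Step 2: the information inequality.* Fix the values of the observations. Then the $t_i$ do not depend on $\xi$, and $\xi\mapsto\theta_i$ is Lipschitz with constant

$$
a_i=\prod_{j=1}^{i-1}(1+\kappa_j).
$$

Its Jacobian $\boldsymbol G_i$ exists almost everywhere and depends only on $\xi,X_1,\dots,X_{i-1}$. It satisfies $\|\boldsymbol G_i\|\le a_i$, and $\boldsymbol G_i=a_i\boldsymbol I$ on $A$.

The joint density of $(\xi,X_1,\dots,X_k)$ is Lipschitz and compactly supported as a function of $\xi$. Its score is

$$
\Lambda=\nabla_\xi\log q(\xi/\rho_0)+\sum_{i=1}^k\boldsymbol G_i^T\nabla\log p_{\theta_i}(X_i).
$$

The terms of the sum are martingale differences given $\xi$, so all terms of $\Lambda$ are orthogonal. For small $\tau$,

$$
\begin{aligned}
\mathbb E\|\boldsymbol W\Lambda\|^2
&\le\frac{1+\epsilon}{r_1}+\sum_{i=1}^ka_i^2\Big(\frac{1+\epsilon}V+C\,\mathbb P(A^c)\Big)\\
&\le(1+2\epsilon)\Big(\frac1{r_1}+\sum_{i=1}^k\frac{a_i^2}V\Big)=(1+2\epsilon)\frac{a_k^2}{r_k^+}.
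\end{aligned} \tag{A.2}
$$

The last identity follows from $a_i^2/r_i+a_i^2/V=a_i^2/r_i^+=a_{i+1}^2/r_{i+1}$.

Let $\tilde\theta_k$ be any function of $X_1,\dots,X_k$. We may assume that it takes values in $\Theta$. Integration by parts in $\xi$ gives

$$
\mathbb E\big[(\tilde\theta_k-\theta_k)^T\boldsymbol W\Lambda\big]=\mathbb E\operatorname{tr}(\boldsymbol G_k\boldsymbol W)\ge a_k\big(1-2\mathbb P(A^c)\big)\ge(1-\epsilon)a_k .
$$

By the Cauchy–Schwarz inequality and (A.2),

$$
\mathbb E\|\tilde\theta_k-\theta_k\|^2\ge\frac{(1-\epsilon)^2}{1+2\epsilon}\,r_k^+\ge(1-5\epsilon)r_k . \tag{A.3}
$$

*Step 3: predictability.* An admissible target must be a function of past observations, whereas $\xi$ is hidden. Choose a Borel map $Q$ that sends the uniform law on $[0,1)$ to the law of $\xi$. For fixed $z\in[0,1)$, put

$$
\xi=Q\big((X_0+z)\bmod1\big).
$$

For every $z$, the process (A.1) has the law considered above and its target is predictable. It is therefore admissible for $\sqrt c\,\boldsymbol\rho$.

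If $z$ is drawn uniformly, then $X_0$ is independent of $(\xi,X_1,\dots,X_k)$. Hence (A.3) bounds the risk of any $\mathscr F_k$-measurable estimator, averaged over $z$. This proves $R_k(\sqrt c\,\boldsymbol\rho)\ge(1-5\epsilon)r_k$. Applying the result to $\boldsymbol\rho/\sqrt c$ and using Lemma B.1(i), we get

$$
R_k(\boldsymbol\rho)\ge(1-10\epsilon)r_k . \tag{A.4}
$$

*Step 4: general profiles.* Initial zeros in the profile cause no difficulty. The target waits at $\theta_0$, and the observations made meanwhile are independent of the subsequent process. Thus (A.4) holds whenever $\sum_{i<k}\rho_i\le\tau$.

For any other profile, Lemma B.1(iv) supplies $\boldsymbol\rho'\le\boldsymbol\rho$ with $\sum_{i<k}\rho_i'=\tau$ and $r_k'=(1-o(1))r_k$, uniformly as $r_k\to0$. Since $R_k(\boldsymbol\rho)\ge R_k(\boldsymbol\rho')$ and $\epsilon$ was arbitrary, the theorem follows. ∎

*Proof of Theorem 3.2.* Fix $\epsilon\le1/20$, put $c=1+5\epsilon$, and let $\ell$ be large. The steps of (2.2) have length at most $C\ell^{-19}$, so Lemma 3.3 applies. Define

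$$
x_i=\frac{M_i}{r_i},\qquad x_i^+=\frac{\mathbb E\|\theta_i-\hat\theta_{i+1}\|^2}{r_i^+},\qquad y_i=(x_i-c)_+,\qquad\omega_i=\frac{\rho_i}{\sqrt{r_{i+1}}}.
$$

Minkowski's inequality gives $\sqrt{x_{i+1}}\le(1-\omega_i)\sqrt{x_i^+}+\omega_i$. By convexity,

$$
x_{i+1}\le(1-\omega_i)x_i^++\omega_i . \tag{A.5}
$$

Let $j\ge1$ be the smallest index such that $r_i\le\ell^{-20}$ for all $j\le i\le k$. For these $i$ we have $\gamma_i=g_i/\lambda$ and

$$
r_i^+x_i^+\le M_i-2\gamma_i\mathbb E\,e_i^TZ_i+\gamma_i^2\mathbb E\|Z_i\|^2 . \tag{A.6}
$$

If moreover $i\ge j_0=j+2L$, Lemma 3.3 bounds the right-hand side by

$$
\big(1-2(1-\epsilon)g_i\big)M_i+(1+\epsilon)g_i^2V+Cg_i\pi_i .
$$

Lemma B.2 and (A.5) now yield

$$
y_{i+1}\le(1-\omega_i)\big[(1-g_i/2)y_i+C\pi_i\big],\qquad j_0\le i<k. \tag{A.7}
$$

We iterate (A.7) and show that each contribution to $y_k$ tends to zero.

Consider first the initial value. If $j=1$, then $x_1\le1$, and (A.6) gives $x_i^+\le(1+g_i)(x_i+C\ell^2g_i)$. Hence $x_i\le1+C\ell^{-14}$ for $i\le\min\{k,j_0\}$, and $y_i=0$ at these times.

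If $j>1$, then $r_{j-1}>\ell^{-20}$. Since $1/r_i$ increases by at most $1/V$ per step, $r_i\ge\ell^{-20}/2$ for $j\le i\le j_0$. In particular, $k>j_0$ and $y_{j_0}\le C\ell^{20}$. Using $1-g_i/2\le(1+g_i)^{-1/2}\le(r_{i+1}/r_i)^{1/2}$, we see that the initial value contributes at most

$$
C\ell^{20}(r_k/r_{j_0})^{1/2}\le C\ell^{-5}.
$$

Next, the exponential term in $\pi_i$ is $o(g_i)$ uniformly, because $r_i\ge\exp(-\ell)$. Its contribution is $o(1)$, since $\sum_ig_i\prod_{p=i+1}^{k-1}(1-g_p/2)\le2$.

Finally, $\rho_h^2=\omega_h^2r_{h+1}\le\ell^{-20}\omega_h$ for $j\le h<k$. Each $h$ occurs in at most $2L$ of the sums defining the $\pi_i$. These sums therefore contribute at most

$$
C\ell^{-12}\cdot2L\sum_{h=j}^{k-1}\omega_h\prod_{p=h+2L}^{k-1}(1-\omega_p).
$$

Split the last sum into residue classes modulo $2L$, and keep in each product only the factors from the same class. Each class gives a telescoping sum bounded by one. The total is at most $C\ell^{-12}L^2=C\ell^{-4}$.

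Thus $x_k\le1+5\epsilon+o(1)$, which proves the theorem. ∎

*Proof of Theorem 3.3.* The lower bound is Theorem 3.1. For the upper bound, suppose first that $\sigma^2/\lambda^2=V$. Given $k$, enlarge the profile to $\rho_i'=\rho_i+r_k^2$. Lemma B.1(i) and (iii) give

$$
\sqrt{r_k'}\le\sqrt{r_k}+Cr_k^{2/3},\qquad r_i'\ge r_k^4\quad(i\ge1).
$$

For small $r_k$, Theorem 3.2 applies to this profile with $\ell=\lceil4\log(1/r_k)\rceil$. It gives the risk bound $(1+o(1))r_k$.

If $\sigma^2/\lambda^2\le(1+\epsilon)V$, the bound increases by a factor of at most $1+\epsilon$, by Lemma B.1(i). Letting $\epsilon\to0$ completes the proof. ∎

*Proof of Theorem 3.4.* In one step, each weight changes by a factor $1+O(\ell^{-7})$ and each $t_k^\nu$ moves by $O(\ell^{-19})$. Thus $\hat\theta_k$ moves by $O(\ell^{-7})$, and Lemma 3.3 applies.

Let $N=|\mathscr G|^2=O(\ell^4)$. Since $\sum_\nu w_k^\nu(t_k^\nu-\hat\theta_k)=0$, the total weight increases by at most $N/n$ per step. All weights up to time $n+1$ therefore lie in $[1/n,2N]$.

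Put $g=(4\rho^2/V)^{1/3}$. For large $n$ the assumptions give $1/n\le g=o(\ell^{-20})$. We can therefore choose $\nu=(a,\gamma)$ with

$$
a=(1+o(1))g/2,\qquad\gamma=(1+o(1))g/\lambda .
$$

We omit the superscript $\nu$ and introduce

$$
\Phi_k=(1-a)\|t_k-\theta_k\|^2,\qquad\Psi_k=\ell^8\log(2N/w_k)\in[0,C\ell^9].
$$

The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives

$$
\Psi_{k+1}\le\Psi_k-Z_k^T(t_k-\hat\theta_k)+\ell^{-6}\|t_k-\hat\theta_k\|^2 . \tag{A.8}
$$

To bound $\Phi_{k+1}$, put $y=t_k+\gamma Z_k$, $v=(1-a)y+a\hat\theta_k-\theta_k$ and $\Delta_k=\theta_{k+1}-\theta_k$. Then

$$
\Phi_{k+1}\le(1-a)\|v-\Delta_k\|^2\le\|v\|^2+\|\Delta_k\|^2/a,
$$

and

$$
\|v\|^2=(1-a)\|y-\theta_k\|^2+a\|e_k\|^2-a(1-a)\|y-\hat\theta_k\|^2 .
$$

Since $\|y-\hat\theta_k\|^2\ge\frac12\|t_k-\hat\theta_k\|^2-\gamma^2\|Z_k\|^2$, it follows that

$$
\begin{aligned}
\Phi_{k+1}\le\Phi_k&-2(1-a)\gamma Z_k^T(\theta_k-t_k)+\gamma^2\|Z_k\|^2+a\|e_k\|^2\\
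&+\frac{\|\Delta_k\|^2}a-\frac{a(1-a)}2\|t_k-\hat\theta_k\|^2 .
\end{aligned} \tag{A.9}
$$

Let $F_k=\mathbb E[\Phi_k+2(1-a)\gamma\Psi_k]$. When (A.8) and (A.9) are combined, the linear terms add up to $-2(1-a)\gamma Z_k^Te_k$. After the first $2L$ times of $\mathscr I$ we have $\pi_k=o(g)$. Also,

$$
\gamma^2\sigma^2\sim g^2V,\qquad\rho^2/a\sim g^2V/2 .
$$

At these times Lemma 3.3 gives

$$
F_{k+1}\le F_k-\Big(\frac32-o(1)\Big)gM_k-\frac g5\,\mathbb E\|t_k-\hat\theta_k\|^2+\Big(\frac32+o(1)\Big)g^2V . \tag{A.10}
$$

Since $F_k\le2M_k+2\mathbb E\|t_k-\hat\theta_k\|^2+Cg\ell^9$, this implies

$$
F_{k+1}\le(1-g/10)F_k+Cg^2\ell^9 .
$$

We have $F_k\le C$ at all times, and $g(T/\ell-2L)\ge\ell^9/C$. Hence $F_k\le Cg\ell^9$ at the first time of $\mathscr I'$. Summing (A.10) over $\mathscr I'$ and using $F_k\ge0$, we obtain

$$
\frac1{|\mathscr I'|}\sum_{k\in\mathscr I'}M_k\le(1+o(1))gV+\frac{C\ell^9}T=(1+o(1))(2\rho V)^{2/3}.
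$$

∎

*Proof of Theorem 3.5.* Let $P_\theta$ be the law of $\theta+\zeta$, where $\zeta$ has density proportional to $\exp(-c_0\|x\|)$, as in Lemma 3.1. Thus $c_0^2=d^2/V$. The Kullback–Leibler divergence of $P_{t+v}$ from $P_t$ is the radial function

$$
\mathcal K(v)=c_0\big(E\|\zeta+v\|-E\|\zeta\|\big).
$$

Its Laplacian is

$$
c_0(d-1)E\|\zeta+v\|^{-1}\le c_0(d-1)E\|\zeta\|^{-1}=c_0^2 .
$$

For the inequality, write both $\|x\|^{-1}$ and the density as mixtures of indicators of centered balls, and note that two balls overlap most when they are concentric. Integrating the Laplacian radially gives

$$
\mathcal K(v)\le\frac{c_0^2\|v\|^2}{2d}=\frac{d\|v\|^2}{2V}. \tag{A.11}
$$

We may assume that $\tilde\theta_k\in\Theta$. Draw $\theta_1$ uniformly from the ball of radius $\rho$ around $\theta_0$, draw $X_k$ from $P_{\theta_k}$, and set

$$
\theta_{k+1}=\theta_k+\rho\,v_k/\|v_k\|,\qquad v_k=\theta_k-\tilde\theta_k,\qquad k\le T .
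$$

The target does not move if $v_k=0$ or $k>T$. Since $T\rho\to0$, it stays in $\Theta$. Every fixed value of $\theta_1$ gives a process in the class considered.

Let $H_k$ be the conditional differential entropy of $\theta_k$ given $\mathscr F_{k-1}$ under this mixture. Observing $X_k$ reduces it by a conditional mutual information, which is at most $\mathbb E\,\mathcal K(v_k)$. Given $\mathscr F_k$, the map $\theta_k\mapsto\theta_{k+1}$ is injective, with Jacobian determinant $(1+\rho/\|v_k\|)^{d-1}$. By (A.11),

$$
H_{k+1}\ge H_k-\frac d{2V}\mathbb E\|v_k\|^2+(d-1)\mathbb E\log\Big(1+\frac\rho{\|v_k\|}\Big).
$$

The target stays within $(T+1)\rho$ of $\theta_0$. Hence the entropies are finite and $H_{T+1}-H_1\le d\log(T+1)$.

Put $\bar M=T^{-1}\sum_{k\le T}\mathbb E\|v_k\|^2$. The function $x\mapsto\log(1+\rho/\sqrt x)$ is convex, so summation and Jensen's inequality give

$$
(d-1)\log\Big(1+\frac\rho{\sqrt{\bar M}}\Big)\le\frac{d\bar M}{2V}+\frac{d\log(T+1)}T .
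$$

The last term is $o(\rho^{2/3})$. If $\bar M\le y\rho^{2/3}$ along a subsequence, for some $y>0$, then $(d-1)y^{-1/2}\le dy/(2V)$. This means $y\ge(2V(1-1/d))^{2/3}$, as required. ∎

## APPENDIX B: TECHNICAL RESULTS

Write $u_k=\sqrt{r_k}$. Recursion (1.1) becomes $u_{k+1}=\phi(u_k)+\rho_k$, where $\phi(u)=u(1+u^2/V)^{-1/2}$. The function $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi(u)\le\min\{u,\sqrt V\}$.

**Lemma B.1.**

*(i) The value $u_k$ is nondecreasing in $V$ and in $\boldsymbol\rho$, and subadditive in $\boldsymbol\rho$. For $c\ge1$ we have $u_k(\boldsymbol\rho/c)\ge u_k(\boldsymbol\rho)/c$. Replacing $V$ by $cV$ multiplies $r_k$ by at most $c$.*

*(ii) If two positive solutions use the same $\rho_i$ for $i\ge j$, then $|1/r_k-1/r_k'|$ is nonincreasing in $k\ge j$.*

*(iii) For $\rho>0$, the map $u\mapsto\phi(u)+\rho$ has a unique fixed point $u_*$, and $u_*\sim(2\rho V)^{1/3}$ as $\rho\to0$. The map preserves the sign of $u-u_*$ and multiplies its absolute value by at most $1-\rho/u_*$.*

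*(iv) Fix $\tau>0$. If $\sum_{i<k}\rho_i>\tau$, there is a profile $\boldsymbol\rho'\le\boldsymbol\rho$ with $\sum_{i<k}\rho_i'=\tau$ such that $r_k'/r_k\to1$, uniformly as $r_k\to0$.*

*Proof.* Part (i) follows by induction from monotonicity, concavity and scaling of $\phi$.

For (ii), the recursion for $x=1/r$ is $x\mapsto((x+1/V)^{-1/2}+\rho_i)^{-2}$. Its derivative is $(1+\rho_i\sqrt{x+1/V})^{-3}\in(0,1]$.

For (iii), the function $u-\phi(u)$ increases from zero to infinity and is equivalent to $u^3/(2V)$ at zero. By concavity, every chord of $\phi$ with one endpoint at $u_*$ has slope at most $\phi(u_*)/u_*=1-\rho/u_*$.

For (iv), let $j$ be the largest index with $\sum_{i=j}^{k-1}\rho_i\ge\tau$. Put $\rho_i'=0$ for $i<j$ and $\rho_i'=\rho_i$ for $i>j$. Choose $\rho_j'\in(0,\rho_j]$ so that $\sum_{i<k}\rho_i'=\tau$. Let $\delta=r_k^{1/4}$, and assume $\delta<\tau$.

If $u_i'\ge\delta$ for some $j<i\le k$, then (ii) gives $0\le1/r_k'-1/r_k\le r_k^{-1/2}$, which suffices. Otherwise,

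$$
\tau=u_k'+\sum_{i=j+1}^{k-1}\big(u_i'-\phi(u_i')\big)\le\delta+\delta\sum_{i=j+1}^{k-1}\Big(1-\frac{\phi(u_i')}{u_i'}\Big).
$$

In particular, $k\ge j+2$. We have $u_{j+2}-u_{j+2}'\le\sqrt V$. By concavity, each later step multiplies the difference by at most $\phi(u_i')/u_i'$. Therefore

$$
u_k-u_k'\le\sqrt V\exp(2-\tau/\delta)=o(\delta^2)=o(u_k).
$$

∎

**Lemma B.2.** *Let $0<g\le\epsilon\le1/20$, $c=1+5\epsilon$ and $x\ge0$. Then*

$$
(1+g)\big[(1-2(1-\epsilon)g)x+(1+\epsilon)g\big]\le c+(1-g/2)(x-c)_+ .
$$

*Proof.* The coefficient of $x$ on the left is at most $1-(1-2\epsilon)g$. The remaining term is at most $(1+\epsilon)^2g\le(1-2\epsilon)cg$. The left-hand side is thus at most $c+(1-(1-2\epsilon)g)(x-c)$, which implies the claim. ∎
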